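\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sW}{\mathsf{W}}
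\newcommand{\sP}{\mathsf{P}}
\newcommand{\jj}{\mathrm{j}}

\title{Sharp Stability of Space-Time Graph Neural Networks\\ with Correlated Graph Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Space-time graph neural networks (ST-GNNs) process time-varying signals over networks whose links may fail. Their known stability bound is a first-order expansion in the edge-drop probability, with a constant that is linear in the number of nodes and quadratic in the depth, apart from the gain of the network. In this paper we prove a bound that is linear in the depth, does not depend on the graph size, has no remainder, and holds under arbitrary dependence between failures. For the original independent model we determine the worst-case mean-square deviation up to an absolute constant, in all parameters at once. For correlated failures we give a formula that is the exact worst case for every ReLU network with nonnegative coefficients on every adjacency matrix. The filter conditions are imposed on a symmetric range of graph frequencies, and a three-node example shows that the known bound fails if they are imposed on nonnegative Laplacian frequencies only.
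\end{abstract}

\noindent\textbf{Index Terms:} ST-GNNs, stability analysis, correlated link failures, time-varying graphs

\section{Introduction}\label{sec:intro}

A graph neural network (GNN) is often trained on one graph and executed on another. Stability theory bounds the resulting change in its output and identifies the design parameters that control this change \cite{gama,kenlay,velasco}. In distributed systems the mismatch is random, because communication links drop. This situation was modeled by random edge sampling for graph filters in \cite{isufi} and for GNNs in \cite{sgnn,gao}.

ST-GNNs \cite{hadou21} also account for the time that messages need to travel. Hadou, Kanatsoulis and Ribeiro \cite{hadou23} carried the analysis of Gao, Isufi and Ribeiro \cite{gao} over to this architecture. Their main theorem concerns a network with $L$ layers and $F$ features on $N$ nodes, in which all layers run over the same $K$ random graphs and each edge drops with probability $q$. It states that
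\begin{equation}\label{eq:old}
\E\|\tilde\bPhi-\bPhi\|^2\le \alpha N L^2C_L^2\,(C_\sigma F)^{2L}\,q\,\|\bX\|^2+\mathcal O(q^2).
\end{equation}
Here $C_L$ and $C_\sigma$ are Lipschitz constants of the filters and the nonlinearity, and $\alpha$ is the maximum degree for the adjacency matrix and $2$ for the Laplacian. Later works treat independent edge insertions and deletions through the expected norm of the perturbation \cite{wang}, give approximate bounds for a few perturbed edges \cite{testa}, or average over random inputs \cite{zhang25}. A high-probability bound with logarithmic dependence on $N$ is given in \cite{zhang26} for one layer with a first-order filter and independent drops. To our knowledge, \eqref{eq:old} remains the best published bound for multilayer ST-GNNs.

The bound leaves two questions open. The first concerns depth. A failure that is shared by all layers perturbs the signal $L$ times, and the factor $L^2$ allows these errors to add coherently. It is not known whether they can. The second concerns dependence. Interference and node outages disable many links for many time steps, and a designer may know nothing beyond the drop rate of each link. We answer both questions, with the following contributions.
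\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item We replace $\alpha NL^2C_L^2$ in \eqref{eq:old} by $L\sqrt K C_L$ and remove the remainder. This holds for every joint law of the failures across edges, hops, layers and time (Theorem~\ref{thm:gnn}).
\item We bound the deviation of any given network by the norm of an explicit $F\times F$ matrix. For ReLU networks with nonnegative coefficients, this is the exact worst case on every adjacency matrix and for every $q$. It is attained by periodic outages (Theorem~\ref{thm:exact}).
\item In the model of \cite{hadou23}, on graphs with at most $M$ edges, we show that the worst-case value of $\E\|\tilde\bPhi-\bPhi\|^2/\|\bX\|^2$ is between $1/21$ and $4$ times
\[
(C_\sigma F)^{2L}\min\{1,\ qL^2C_L^2,\ qL\sqrt KC_L,\ qKM\}
\]
(Theorem~\ref{thm:lower}). We also show that \eqref{eq:old} is false if the filter conditions are required only at nonnegative frequencies (Proposition~\ref{prop:onesided}).
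\end{enumerate}
All proofs are given in the appendices.

\section{Space-Time GNNs over a Fixed Graph}\label{sec:fixed}

Let $\mathcal G=(\mathcal V,\cE)$ be an undirected graph with $N$ nodes, no loops, and positive edge weights $w_e$. Its graph shift operator (GSO) $\bS$ is the adjacency matrix or the Laplacian. Thus $\bS=\sum_{e\in\cE}\bG_e$, where for $e=\{i,j\}$
\begin{equation}\label{eq:edge}
\bG_e=w_e(\bm\delta_i\bm\delta_j^\top+\bm\delta_j\bm\delta_i^\top)
\qquad\text{or}\qquad
\bG_e=w_e(\bm\delta_i-\bm\delta_j)(\bm\delta_i-\bm\delta_j)^\top ,
\end{equation}
respectively, and $\bm\delta_i$ is the $i$-th coordinate vector. We fix a number $\rho>0$ with $\rho\ge\|\bS\|_2$. The GSO of any subgraph also has norm at most $\rho$. This follows from the entrywise order for adjacency matrices and from the semidefinite order for Laplacians.

A space-time signal $\bX\in\mathbb R^{N\times T}$ has columns $\bx(t)$, with $t$ taken modulo $T$. One round of communication maps it to $\sS\bX=\bS\bX\mathbf C$, where $\mathbf C$ is the cyclic delay. Column $t$ of $\sS\bX$ is therefore $\bS\bx(t-1)$. A space-time graph filter (STGF) is an operator $\sH=\sum_{k=0}^Kh_k\sS^k$ with real coefficients and $K\ge1$. An ST-GNN \cite{hadou21,hadou23} is the recursion
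\begin{equation}\label{eq:gnn}
\bX_l^f=\sigma\Big(\sum_{g=1}^F\sum_{k=0}^Kh_{kl}^{fg}\,\sS^k\bX_{l-1}^g\Big),\qquad 1\le f\le F,\quad 1\le l\le L.
\end{equation}
Its input $\bX=(\bX_0^g)_g$ is deterministic and its output is $\bPhi=(\bX_L^f)_f$. We write $\|\cdot\|$ for the Frobenius norm, taken over all features when there are several, and $|\cdot|$ for the entrywise absolute value.

\section{Space-Time GNNs over Varying Graphs}\label{sec:varying}

During execution, hop $k$ of layer $l$ at time $t$ uses a subgraph with edge set $\cE_{lk}(t)\subseteq\cE$ and GSO $\bS_{lk}(t)$. Let $\sS_{lk}$ be the operator for which column $t$ of $\sS_{lk}\bX$ is $\bS_{lk}(t)\bx(t-1)$. Write $\sS_{l,k:1}=\sS_{lk}\cdots\sS_{l1}$, with the empty product equal to the identity. The generalized ST-GNN is
\begin{equation}\label{eq:ggnn}
\tilde\bX_l^f=\sigma\Big(\sum_{g=1}^F\sum_{k=0}^Kh_{kl}^{fg}\,\sS_{l,k:1}\tilde\bX_{l-1}^g\Big),\qquad \tilde\bX_0=\bX,
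\end{equation}
and its output is $\tilde\bPhi$. For a single filter we drop the index $l$ and write $\tilde\sH=\sum_kh_k\sS_{k:1}$.

Two special cases will be used. In the \emph{hop-indexed} model, $\bS_{lk}(t)=\bS_k$. This is the generalized ST-GNN of \cite{hadou23}. In the \emph{time-indexed} model, $\bS_{lk}(t)=\bS(t)$, so that all messages sent at the same time see the same graph. This is how delayed information travels in decentralized controllers \cite{tolstaya}.

As in \cite{gao,hadou23}, the generalized frequency response of a filter is
\begin{equation}\label{eq:fr}
h(\bl,\omega)=\sum_{k=0}^Kh_k\,e^{\jj k\omega}\,\lambda_1\cdots\lambda_k .
\end{equation}
Its Lipschitz gradient $\nabla h(\bl_{1,2},\omega)$ between two frequency vectors $\bl_1,\bl_2$ has $k$-th entry $\partial h/\partial\lambda_k$, evaluated at the point that agrees with $\bl_1$ in the first $k$ coordinates and with $\bl_2$ in the others.

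\section{Stability To Correlated Graph Perturbations}\label{sec:stability}

We begin with the perturbation model. It fixes the drop rate of each link and nothing else.

\begin{definition}[Correlated Edge Sampling]\label{def:ces}
Let $0<p<1$ and $q=1-p$. Random edge sets $\cE_{lk}(t)$ follow correlated edge sampling if
\[
\mathbb P[e\in\cE_{lk}(t)]=p\qquad\text{for all } e\in\cE \text{ and all } l,k,t.
\]
Their joint law is arbitrary.
\end{definition}

Random edge sampling \cite{isufi,gao}, as used in \eqref{eq:old}, is the hop-indexed case in which the $K|\cE|$ events $\{e\in\cE_k\}$ are independent. We call it the \emph{independent model}. The filter conditions are those of \cite[Assumption 1 and Theorem 2]{hadou23}.

\begin{assumption}[Unit-Norm Generalized Integral Lipschitz Filters]\label{ass:filter}
For all $\bl_1,\bl_2\in[-\rho,\rho]^K$ and all $\omega$,
\[
|h(\bl_1,\omega)|\le1,\qquad
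\|\nabla h(\bl_{1,2},\omega)\|_2\le C_L,\qquad
\|\bl_1\odot\nabla h(\bl_{1,2},\omega)\|_2\le C_L,
\]
where $\odot$ is the entrywise product.
\end{assumption}

The range of graph frequencies is left unspecified in \cite{hadou23}. Some restriction is needed, since only constant responses are bounded on $\mathbb R^K$. We use the interval that contains the eigenvalues of all symmetric matrices of norm at most $\rho$. For Laplacians one could try $[0,\rho]$ instead, but Proposition~\ref{prop:onesided} shows that \eqref{eq:old} then fails. The next lemma restates the assumption in terms of the coefficients.

\begin{lemma}\label{lem:coef}
Let $a_k=|h_k|\rho^k$ and $\tau_k=\sum_{m=k}^Ka_m$. Assumption~\ref{ass:filter} implies
\begin{equation}\label{eq:coef}
\sum_{k=0}^Ka_k\le1,\qquad \sum_{k=1}^K\tau_k^2\le C_L^2 .
\end{equation}
If $\rho\ge1$, the converse also holds.
\end{lemma}

Our upper bounds use Assumption~\ref{ass:filter} only through \eqref{eq:coef}. Since $\tau_k\le1$, they remain true with $C_L$ replaced by $\min\{C_L,\sqrt K\}$.

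The factor $L^2$ arises when the error inherited from earlier layers and the error created by the current graph are added by the triangle inequality. The following lemma lets us add at the level of squares instead. It is deterministic, so it does not matter how the two errors are correlated.

\begin{lemma}[One-Hop Energy Inequality]\label{lem:energy}
There are positive semidefinite matrices $\{\bR_e\}_{e\in\cE}$ with $\sum_e\bR_e\preceq\bI$ and the following property. If $\tilde\bS$ is the GSO obtained by deleting any set $\mathcal D\subseteq\cE$, then for all $\bx,\by\in\mathbb R^N$,
\begin{equation}\label{eq:energy}
\rho^{-2}\|\bS\bx-\tilde\bS\by\|^2\le\|\bx-\by\|^2+\sum_{e\in\mathcal D}\bx^\top\bR_e\bx .
\end{equation}
\end{lemma}

There is no cross term in \eqref{eq:energy} because an edge plays only one role at a time. A surviving edge forwards the inherited error, and a dropped edge creates a new one.

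To state the filter bound, we set $\kappa=1$ if at least one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $\big\||\bS|\big\|_2\le\rho$;
\item for each layer $l$, the operators $\sS_{l1},\dots,\sS_{lK}$ are independent.
\end{enumerate}
Otherwise we set $\kappa=1+\frac14\ln K$. Condition (i) holds for all adjacency matrices, for Laplacians of bipartite graphs, and for all Laplacians when $\rho$ is at least twice the maximum weighted degree. Condition (ii) holds in the independent model.

\begin{theorem}[STGF Stability]\label{thm:filter}
Let an STGF satisfy Assumption~\ref{ass:filter}, let the graphs follow Definition~\ref{def:ces}, and let $\bX$ be deterministic. Then
\begin{equation}\label{eq:f1}
\E\|\sH\bX-\tilde\sH\bX\|^2\le\kappa\, qC_L^2\|\bX\|^2 .
\end{equation}
Moreover, for every random signal $\bZ$, which may depend on the graphs in any way,
\begin{equation}\label{eq:f2}
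\E\|\sH\bX-\tilde\sH\bZ\|^2\le\E\|\bX-\bZ\|^2+q\sqrt KC_L\|\bX\|^2 .
\end{equation}
\end{theorem}

Inequality \eqref{eq:f2} is the one that governs depth. The inherited mean-square error passes through the filter with coefficient one, even if it was caused by the same failures that now perturb the filter. To pass to networks we need a condition on the nonlinearity.

\begin{assumption}\label{ass:sigma}
The map $\sigma$ satisfies $\sigma(\mathbf 0)=\mathbf 0$ and $\|\sigma(\bX)-\sigma(\bZ)\|\le C_\sigma\|\bX-\bZ\|$ for all $\bX,\bZ$, where $C_\sigma>0$.
\end{assumption}

The normalization $\sigma(\mathbf 0)=\mathbf 0$ is explicit in \cite{sgnn}. It is implicit in \eqref{eq:old}, whose leading term vanishes at $\bX=\mathbf 0$. We can now state the main result.

\begin{theorem}[ST-GNN Stability]\label{thm:gnn}
Let all filters of an ST-GNN satisfy Assumption~\ref{ass:filter} and let $\sigma$ satisfy Assumption~\ref{ass:sigma}. For every $q$ and every joint law allowed by Definition~\ref{def:ces},
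\begin{equation}\label{eq:main}
\E\|\tilde\bPhi-\bPhi\|^2\le(C_\sigma F)^{2L}\min\big\{4,\ \kappa\,qL^2C_L^2,\ qL\sqrt KC_L\big\}\,\|\bX\|^2 .
\end{equation}
In the hop-indexed model, the term $4qK|\cE|$ may be added to the minimum.
\end{theorem}

In the independent model $\kappa=1$, so the second term already improves \eqref{eq:old} by the factor $\alpha N$ and has no remainder. The third term is smaller still once $L>\sqrt K/C_L$. Errors can therefore add coherently over only about $\sqrt K/C_L$ layers, after which the growth is linear. For example, take a Laplacian with $N=80$, $K=3$, $C_L=1$ and $L=10$. The coefficient of $(C_\sigma F)^{2L}q\|\bX\|^2$ is $16000$ in \eqref{eq:old} and less than $18$ in \eqref{eq:main}.

Theorem~\ref{thm:gnn} is uniform over a class of filters. For a given network we can be more precise. Let $\mathbf A_l(z)$ be the $F\times F$ matrix with entries $\sum_k|h_{kl}^{fg}|\rho^kz^k$, and define matrices $\bB_n$ and $\bQ$ by
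\begin{equation}\label{eq:Q}
\mathbf A_L(z)\cdots\mathbf A_1(z)=\sum_{n=0}^{KL}\bB_nz^n,\qquad
\bQ=\sum_{m,n=0}^{KL}\min\{1,qm,qn\}\,\bB_m^\top\bB_n .
\end{equation}
The matrix $\bB_n$ records the weight that the network gives to data that has traveled $n$ hops in total.

\begin{theorem}[Exact Worst Case]\label{thm:exact}
Let $\sigma$ act entrywise and satisfy Assumption~\ref{ass:sigma}, and let $\big\||\bS|\big\|_2\le\rho$. For arbitrary filter coefficients and every joint law allowed by Definition~\ref{def:ces},
\begin{equation}\label{eq:exact}
\E\|\tilde\bPhi-\bPhi\|^2\le C_\sigma^{2L}\,\|\bQ\|_2\,\|\bX\|^2 .
\end{equation}
Now let $\bS$ be the adjacency matrix of any graph with at least one edge, let $\rho=\|\bS\|_2$, let all coefficients be nonnegative, and let $\sigma$ be the ReLU, with $C_\sigma=1$. If $T$ is a multiple of $r(r+1)$, where $r=\lfloor1/q\rfloor$, then \eqref{eq:exact} is an equality for some nonzero input and some time-indexed law.
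\end{theorem}

The extremal law switches off the whole graph at regularly spaced times with a random phase. Regular spacing keeps two outages from hitting the same message whenever this can be avoided. The matrix $\bQ$ depends on the graph only through $\rho$, and it is obtained from the trained coefficients by multiplying polynomials.

\section{Worst-Case Examples}\label{sec:examples}

Our first example shows that the two $q$-dependent terms of \eqref{eq:main} have the best possible numerical constants when $\kappa=1$. Take the equality case of Theorem~\ref{thm:exact} on an unweighted graph, with $F=1$, $C_L\le\sqrt K$ and $qKL\le1$. In every layer let $h_0=1-a$ and $h_K=a\rho^{-K}$, where $a=C_L/\sqrt K$, and let the other coefficients vanish. Assumption~\ref{ass:filter} holds by Lemma~\ref{lem:coef}. With $u=La$, Theorem~\ref{thm:gnn} bounds the deviation for unit inputs by $qK\min\{u^2,u\}$. The exact value is $\bQ=qK\,\E\min\{\beta,\beta'\}$, where $\beta,\beta'$ are independent binomial variables with parameters $(L,a)$. We have
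\[
\E\min\{\beta,\beta'\}\ge\mathbb P[\beta\ge1]^2\ge(1-e^{-u})^2,
\qquad
\E\min\{\beta,\beta'\}=u-\tfrac12\E|\beta-\beta'|\ge u-\sqrt{u/2}.
\]
Hence the ratio of the exact value to the bound tends to one both as $u\to0$ and as $u\to\infty$.

That example uses strongly correlated failures. The next result shows that the order of Theorem~\ref{thm:gnn} cannot be improved in the independent model either.

\begin{theorem}[Optimality in the Independent Model]\label{thm:lower}
Let $K,L,F,T,M$ be positive integers, and let $0<q<1$, $C_\sigma>0$ and $0<C_L\le\sqrt K$. Put
\[
\Psi=\min\{1,\ qL^2C_L^2,\ qL\sqrt KC_L,\ qKM\}.
\]
For either type of GSO there are an unweighted graph with at most $M$ edges, an ST-GNN satisfying Assumptions~\ref{ass:filter} and~\ref{ass:sigma} with $\rho=\|\bS\|_2$, and an input $\bX\ne\mathbf 0$ such that, in the independent model,
\[
\E\|\tilde\bPhi-\bPhi\|^2\ge\tfrac1{21}\,(C_\sigma F)^{2L}\,\Psi\,\|\bX\|^2 .
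\]
\end{theorem}

Theorem~\ref{thm:gnn} gives the matching upper bound with $4$ in place of $1/21$. Graph size and depth thus enter $\Psi$ through a minimum, whereas \eqref{eq:old} multiplies them. The gain $(C_\sigma F)^{2L}$ is unavoidable under these assumptions.

The last example concerns the frequency range. Laplacians have no negative eigenvalues, but the Laplacians of different subgraphs need not commute. A bound on \eqref{eq:fr} at nonnegative frequencies need not hold for the norm of the perturbed filter.

\begin{proposition}[One-Sided Frequency Range]\label{prop:onesided}
Let $\bS$ be the Laplacian of the path on three nodes, so that $\|\bS\|_2=3$. Let $T=4$ and $F=1$, and let $\sigma$ be the identity. There are constants $C_L<\infty$ and $\gamma>1$ and a filter with $K=11$ that satisfies Assumption~\ref{ass:filter} with $[0,3]^K$ in place of $[-\rho,\rho]^K$, such that the following holds. For every $L$, the network with this filter in each layer has a unit-norm input for which, in the independent model,
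\[
\E\|\tilde\bPhi-\bPhi\|^2\ge q\,p^{21}(\gamma^L-1)^2\qquad\text{for all } q .
\]
\end{proposition}

For large $L$ we have $(\gamma^L-1)^2>6L^2C_L^2$, and letting $q\to0$ contradicts \eqref{eq:old}. Neither \eqref{eq:old} nor Theorem~\ref{thm:gnn} can therefore hold under the one-sided reading. Such filters are still covered by \eqref{eq:exact}, which places no condition on the coefficients.

\section{Conclusions}\label{sec:con}

We bounded the effect of link failures on ST-GNNs using only the drop rate of each link. Relative to the gain of the network, the mean-square deviation grows at most linearly with depth, uniformly in the graph size. The bound has the optimal order in the independent model, and it has a network-specific refinement that is exact for nonnegative ReLU networks on adjacency matrices. We do not know whether the factor $1+\frac14\ln K$ in the quadratic term is needed. It appears only for dependent hops on non-bipartite Laplacians with $\rho<\||\bS|\|_2$. Edge insertions, and GSOs that are renormalized after each failure, are not covered by our analysis.

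\appendix

\section{Proof of Lemma~\ref{lem:coef}}

Choose signs $s_k\in\{\pm1\}$ with $h_k=s_k|h_k|$. Take $\omega=0$ and $\bl_1=\bl_2=\bl$, where $\lambda_k=\rho s_ks_{k-1}$. The $k$-th term of \eqref{eq:fr} is then $s_0a_k$. Hence $h=s_0\sum_ka_k$ and $\lambda_k\,\partial h/\partial\lambda_k=s_0\tau_k$, which gives \eqref{eq:coef}.

Conversely, everywhere on $[-\rho,\rho]^K$ the triangle inequality gives $|h|\le\sum_ka_k$ and $|\partial h/\partial\lambda_k|\le\tau_k/\rho$. When $\rho\ge1$, these bounds and \eqref{eq:coef} imply Assumption~\ref{ass:filter}. \qed

\section{Proof of Lemma~\ref{lem:energy}}

We construct $\bR_e\succeq\mathbf 0$ with $\sum_e\bR_e\preceq\bI$ such that, for any vectors $\bz_e\in\mathbb R^N$,
\begin{equation}\label{eq:cs}
\Big\|\sum_e\bG_e\bz_e\Big\|^2\le\rho^2\sum_e\bz_e^\top\bR_e\bz_e .
\end{equation}
The lemma follows by taking $\bz_e=\bx$ for $e\in\mathcal D$ and $\bz_e=\bx-\by$ otherwise, since then $\sum_e\bG_e\bz_e=\bS\bx-\tilde\bS\by$.

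\emph{Laplacian.} Let $\bR_e=\bG_e/\rho$. These matrices are positive semidefinite and sum to $\bS/\rho\preceq\bI$. For every unit vector $\mathbf u$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_e\mathbf u^\top\bG_e\bz_e\Big)^2\le(\mathbf u^\top\bS\mathbf u)\sum_e\bz_e^\top\bG_e\bz_e\le\rho^2\sum_e\bz_e^\top\bR_e\bz_e .
\]

\emph{Adjacency.} We use the weights of the classical Schur test. The Perron--Frobenius theorem, applied to each connected component, gives a vector $\bv$ with positive entries and $\bS\bv\le\rho\bv$ entrywise. For $e=\{i,j\}$ let
\[
\bR_e=\frac{w_e}{\rho}\Big(\frac{v_j}{v_i}\bm\delta_i\bm\delta_i^\top+\frac{v_i}{v_j}\bm\delta_j\bm\delta_j^\top\Big).
\]
Their sum is diagonal, with entries $[\bS\bv]_i/(\rho v_i)\le1$. With sums over the neighbors $j$ of $i$, the square of entry $i$ of $\sum_e\bG_e\bz_e$ is
\[
\Big(\sum_jw_{ij}[\bz_{ij}]_j\Big)^2
\le\Big(\sum_jw_{ij}v_j\Big)\sum_j\frac{w_{ij}}{v_j}[\bz_{ij}]_j^2
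\le\rho\sum_jw_{ij}\frac{v_i}{v_j}[\bz_{ij}]_j^2 .
\]
Summing over $i$ gives \eqref{eq:cs}. \qed

\section{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

Let $\sU=\sS/\rho$ and $\sU_{lk}=\sS_{lk}/\rho$. These operators have norm at most one, and $\E\sU_{lk}=p\sU$. We view them as $NT\times NT$ matrices and put $\sW=|\sU|$ and $\sW_{lk}=|\sU_{lk}|$. The symbol $\le$ between matrices or signals is entrywise. The following lemma will also be used for Theorem~\ref{thm:exact}.

\begin{lemma}\label{lem:path}
Let $\sU_1,\dots,\sU_m$ be any fixed selection of the operators $\sU_{lk}$, with repetitions allowed. Put $\sW_i=|\sU_i|$ and $\Delta=\sW^m-\sW_{m:1}$. Then $|\sU^m-\sU_{m:1}|\le\Delta$. If $\Delta'$ is formed in the same way from $n$ operators and $\||\bS|\|_2\le\rho$, then all deterministic signals $\bX,\bX'\ge\mathbf 0$ satisfy
\begin{equation}\label{eq:path}
\E\langle\Delta\bX,\Delta'\bX'\rangle\le\min\{1,qm,qn\}\,\|\bX\|\,\|\bX'\| .
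\end{equation}
\end{lemma}

\begin{proof}
At any given position, the nonzero entries of the matrices $\bG_e$ in \eqref{eq:edge} have the same sign. Hence $|\sU-\sU_i|=\sW-\sW_i$, and this matrix has mean $q\sW$. Consider the telescoping identities
\[
\sU^m-\sU_{m:1}=\sum_{i=1}^m\sU_{m:i+1}(\sU-\sU_i)\sU^{i-1},\qquad
\Delta=\sum_{i=1}^m\sW_{m:i+1}(\sW-\sW_i)\sW^{i-1}.
\]
Comparing them term by term proves the first claim.

Since $0\le\sW_i\le\sW$, we have $\Delta\le\sum_i\sW^{m-i}(\sW-\sW_i)\sW^{i-1}$. Each term now contains only one random factor, so $\E\Delta\le qm\sW^m$ under any joint law. Also $0\le\Delta\le\sW^m$ and $0\le\Delta'\le\sW^n$. As $\|\sW\|_2\le1$,
\[
\E\langle\Delta\bX,\Delta'\bX'\rangle\le\langle(\E\Delta)\bX,\sW^n\bX'\rangle\le\min\{1,qm\}\|\bX\|\,\|\bX'\| .
\]
Exchanging the roles of $\Delta$ and $\Delta'$ gives \eqref{eq:path}.
\end{proof}

\emph{Proof of \eqref{eq:f2}.} Write $\sU_k=\sS_k/\rho$ for the shifts of the filter, and let $\mathbf V_k=\sU^k\bX-\sU_{k:1}\bZ$. Apply Lemma~\ref{lem:energy} at each time $t$, with $\bx$ and $\by$ the columns $t-1$ of $\sU^{k-1}\bX$ and $\sU_{k-1:1}\bZ$. The vector $\bx$ is deterministic, so the last term of \eqref{eq:energy} has mean $q\sum_e\bx^\top\bR_e\bx\le q\|\bx\|^2$. Summing over $t$ gives $\E\|\mathbf V_k\|^2\le\E\|\mathbf V_{k-1}\|^2+q\|\bX\|^2$. Therefore
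\begin{equation}\label{eq:hops}
\E\|\mathbf V_k\|^2\le\E\|\bX-\bZ\|^2+qk\|\bX\|^2 .
\end{equation}
Now $\sH\bX-\tilde\sH\bZ=\sum_kh_k\rho^k\mathbf V_k$. Since $\sum_ka_k\le1$, its squared norm is at most $\sum_ka_k\|\mathbf V_k\|^2$. Finally, $\sum_kka_k=\sum_{k\ge1}\tau_k\le\sqrt KC_L$ by \eqref{eq:coef}. Together with \eqref{eq:hops} this proves \eqref{eq:f2}. (The quantity $\sum_kka_k$ is the deterministic stability constant of polynomial filters in \cite{kenlay}. There it multiplies the norm of the perturbation, while here it enters a squared error to the first power.)

\emph{Proof of \eqref{eq:f1}.} Let $\bD_m=(\sU^m-\sU_{m:1})\bX$, so that $\sH\bX-\tilde\sH\bX=\sum_mh_m\rho^m\bD_m$. Taking $\bZ=\bX$ in \eqref{eq:hops} gives $\E\|\bD_m\|^2\le qm\|\bX\|^2$. By Minkowski's inequality, the root-mean-square deviation is at most $\sqrt q\,\|\bX\|$ times
\[
\sum_ma_m\sqrt m=\sum_{k=1}^K\tau_k\big(\sqrt k-\sqrt{k-1}\big)\le C_L\big(1+\tfrac14\ln K\big)^{1/2}.
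\]
Here we used Cauchy--Schwarz and $(\sqrt k-\sqrt{k-1})^2\le\int_{k-1}^k\frac{ds}{4s}$ for $k\ge2$. This settles the general case.

Under (i) or (ii) we claim that
\begin{equation}\label{eq:cov}
|\E\langle\bD_m,\bD_n\rangle|\le q\min\{m,n\}\|\bX\|^2 .
\end{equation}
This gives \eqref{eq:f1} with $\kappa=1$, because $\sum_{m,n}a_ma_n\min\{m,n\}=\sum_{k\ge1}\tau_k^2\le C_L^2$.

Under (i), \eqref{eq:cov} follows from Lemma~\ref{lem:path} applied to $|\bX|$. Under (ii), let $m\le n$ and $d=n-m$. Independence gives
\[
\E\bD_m=(1-p^m)\sU^m\bX,\qquad
\E[\bD_n\mid\sU_1,\dots,\sU_m]=(1-p^d)\sU^n\bX+p^d\sU^d\bD_m .
\]
Thus $|\E\langle\bD_m,\bD_n\rangle|\le(1-p^d)(1-p^m)\|\bX\|^2+p^d\,\E\|\bD_m\|^2\le qm\|\bX\|^2$, where we used $1-p^m\le qm$. \qed

\section{Proof of Theorem~\ref{thm:gnn}}

Let $\Gamma=C_\sigma F$ and $\epsilon_l^2=\E\|\bX_l-\tilde\bX_l\|^2$, so that $\epsilon_0=0$. Let $\sH_l=(\sH_l^{fg})$ and $\tilde\sH_l=(\tilde\sH_l^{fg})$ be the filter banks of layer $l$. By \eqref{eq:coef}, each block has norm at most one in every realization, so each bank has norm at most $F$. Assumption~\ref{ass:sigma} then gives
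\[
\|\bX_l\|\le\Gamma^l\|\bX\|,\qquad\|\tilde\bX_l\|\le\Gamma^l\|\bX\| .
\]
This proves the bound $4$. In the hop-indexed model the two outputs coincide unless some edge drops, which has probability at most $qK|\cE|$. This proves the bound $4qK|\cE|$.

The nominal features $\bX_{l-1}^g$ are deterministic. Cauchy--Schwarz over $g$, followed by \eqref{eq:f2} with $\bZ=\tilde\bX^g_{l-1}$, yields
\[
\epsilon_l^2\le C_\sigma^2F\sum_{f,g}\E\|\sH_l^{fg}\bX_{l-1}^g-\tilde\sH_l^{fg}\tilde\bX_{l-1}^g\|^2
\le\Gamma^2\big(\epsilon_{l-1}^2+q\sqrt KC_L\,\Gamma^{2l-2}\|\bX\|^2\big).
\]
Dividing by $\Gamma^{2l}$ and summing over $l$ gives $\epsilon_L^2\le\Gamma^{2L}qL\sqrt KC_L\|\bX\|^2$.

In the same way, \eqref{eq:f1} gives $\E\|(\sH_l-\tilde\sH_l)\bX_{l-1}\|^2\le F^2\kappa qC_L^2\|\bX_{l-1}\|^2$. Write
\begin{equation}\label{eq:split}
\sH_l\bX_{l-1}-\tilde\sH_l\tilde\bX_{l-1}=(\sH_l-\tilde\sH_l)\bX_{l-1}+\tilde\sH_l(\bX_{l-1}-\tilde\bX_{l-1}).
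\end{equation}
Minkowski's inequality gives $\epsilon_l\le\Gamma\epsilon_{l-1}+\Gamma^l\sqrt{\kappa q}\,C_L\|\bX\|$. Hence $\epsilon_L\le\Gamma^LL\sqrt{\kappa q}\,C_L\|\bX\|$, which is the remaining bound. \qed

\section{Proof of Theorem~\ref{thm:exact}}

\emph{Reduction to a nonnegative linear network.} We keep the notation of Appendix~\ref{app:filter} and put $a_{kl}^{fg}=|h_{kl}^{fg}|\rho^k$. Define filter banks $\sP_l$ and $\tilde\sP_l$ with blocks
\[
\sP_l^{fg}=\sum_ka_{kl}^{fg}\sW^k,\qquad \tilde\sP_l^{fg}=\sum_ka_{kl}^{fg}\sW_{l,k:1}.
\]
Then $|\sH_l|\le\sP_l$ and $|\tilde\sH_l|\le\tilde\sP_l$, and Lemma~\ref{lem:path} gives $|\sH_l-\tilde\sH_l|\le\sP_l-\tilde\sP_l$. Let $\bZ_0=\tilde\bZ_0=|\bX|$, $\bZ_l=C_\sigma\sP_l\bZ_{l-1}$ and $\tilde\bZ_l=C_\sigma\tilde\sP_l\tilde\bZ_{l-1}$. We claim that in every realization
\begin{equation}\label{eq:dom}
|\bX_l|\le\bZ_l,\qquad|\bX_l-\tilde\bX_l|\le\bZ_l-\tilde\bZ_l .
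\end{equation}
Both inequalities hold for $l=0$. The first propagates because $|\sigma(x)|\le C_\sigma|x|$. For the second, \eqref{eq:split} and the induction hypothesis give
\[
|\bX_l-\tilde\bX_l|\le C_\sigma\big[(\sP_l-\tilde\sP_l)\bZ_{l-1}+\tilde\sP_l(\bZ_{l-1}-\tilde\bZ_{l-1})\big]=\bZ_l-\tilde\bZ_l .
\]

\emph{Upper bound.} A route from input feature $g$ to output feature $f$ is a choice of features $g=f_0,f_1,\dots,f_L=f$ and taps $k_1,\dots,k_L$. Its length is $n=\sum_lk_l$ and its weight is $\prod_la_{k_ll}^{f_lf_{l-1}}$. By \eqref{eq:Q}, the routes of length $n$ from $g$ to $f$ have total weight $[\bB_n]_{fg}$. Expanding the two linear recursions shows that $\bZ_L^f-\tilde\bZ_L^f$ is $C_\sigma^L$ times the weighted sum, over routes ending at $f$, of the signals
\[
\big(\sW^n-\sW_{L,k_L:1}\cdots\sW_{1,k_1:1}\big)|\bX_0^g| .
\]
Expand the squared norm of this sum and apply \eqref{eq:path} to each pair of routes. With $\xi_g=\|\bX_0^g\|$, \eqref{eq:dom} gives
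\[
\E\|\tilde\bPhi-\bPhi\|^2\le C_\sigma^{2L}\sum_f\sum_{m,n}\min\{1,qm,qn\}[\bB_m\bm\xi]_f[\bB_n\bm\xi]_f=C_\sigma^{2L}\bm\xi^\top\bQ\bm\xi .
\]
Since $\|\bm\xi\|=\|\bX\|$, this proves \eqref{eq:exact}.

\emph{Equality.} We use the familiar fact that the union bound is exact for disjoint events. Since $1/(r+1)<q\le1/r$, there is a random period $R\in\{r,r+1\}$ with $\E[1/R]=q$. Given $R$, choose a residue class modulo $R$ uniformly. Set $\bS(t)=\mathbf 0$ for $t$ in this class and $\bS(t)=\bS$ otherwise. This is well defined modulo $T$ because $R$ divides $T$, and it satisfies Definition~\ref{def:ces}.

Let $I_n(t)$ indicate that an outage occurs at one of the $n$ times $t,t-1,\dots,t-n+1$. Its mean is $\E\min\{1,n/R\}$. This equals $qn\le1$ for $n\le r$, and equals $1<qn$ for $n\ge r+1$. The indicators are nondecreasing in $n$, so
\begin{equation}\label{eq:nested}
\E[I_m(t)I_n(t)]=\min\{1,qm,qn\}.
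\end{equation}

The matrices $\bS$ and $\bQ$ are symmetric and entrywise nonnegative. They therefore have nonnegative unit eigenvectors $\bv$ and $\bm\xi$ with eigenvalues $\rho$ and $\|\bQ\|_2$. Take the unit-norm input whose feature $g$ has all columns equal to $\xi_g\bv/\sqrt T$. All signals in both networks are nonnegative, so the ReLU acts as the identity. A product of $n$ normalized random shifts multiplies column $t$ of this input by $1-I_n(t)$, while $\sU^n$ leaves it unchanged. Column $t$ of feature $f$ of $\bPhi-\tilde\bPhi$ is thus
\[
\sum_nI_n(t)\,[\bB_n\bm\xi]_f\,\bv/\sqrt T .
\]
By \eqref{eq:nested}, $\E\|\tilde\bPhi-\bPhi\|^2=\bm\xi^\top\bQ\bm\xi=\|\bQ\|_2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Set
\[
J=\min\{K,\lfloor1/q\rfloor\},\quad a=\min\{1,C_L/\sqrt J\},\quad u=La,\quad m=\min\big\{M,\max\{1,\lfloor u\rfloor\}\big\}.
\]
Let $\mathcal G$ be the star with $m$ edges. Then $\rho=\sqrt m$ for the adjacency matrix and $\rho=m+1$ for the Laplacian. Let $\bv$ be a unit eigenvector with eigenvalue $\rho$. If at least one edge is deleted, the norm of the GSO is at most $\sqrt{m-1}$ or $m$, respectively. In both cases it is at most $\rho(1-\frac1{2m})$.

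Give every filter the coefficients $h_0=1-a$ and $h_J=a\rho^{-J}$, with all others zero. As $Ja^2\le C_L^2$ and $\rho\ge1$, Lemma~\ref{lem:coef} verifies Assumption~\ref{ass:filter}. Let $\sigma(x)=C_\sigma x$, and let every column of every input feature be $\bv$. With $\Gamma=C_\sigma F$, every output column is $\Gamma^L\bv$ in the nominal network and $\Gamma^L\tilde{\mathbf H}^L\bv$ in the perturbed one, where
\[
\tilde{\mathbf H}=(1-a)\bI+a\rho^{-J}\bS_J\cdots\bS_1 .
\]

Some edge drops in the first $J$ hops with probability $1-p^{Jm}\ge(1-e^{-1})\min\{1,qJm\}$. On this event $\|\tilde{\mathbf H}\|_2\le1-a/(2m)$. Since $u/m\ge\min\{1,u\}$, we then have
\[
\|\bv-\tilde{\mathbf H}^L\bv\|\ge1-e^{-u/(2m)}\ge(1-e^{-1/2})\min\{1,u\}.
\]
Because $(1-e^{-1})(1-e^{-1/2})^2>0.097>2/21$, it suffices to prove that
\[
\Theta:=\min\{1,qJm\}\min\{1,u\}^2\ge\Psi/2 .
\]
There are three cases.
\begin{itemize}
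\item If $u<1$, then $m=1$ and $a=C_L/\sqrt J$. As $qJ\le1$, we get $\Theta=qJu^2=qL^2C_L^2\ge\Psi$.
\item If $u\ge1$ and $J<K$, then $qJ=q\lfloor1/q\rfloor>1/2$, so $\Theta\ge1/2\ge\Psi/2$.
\item If $u\ge1$ and $J=K$, then $u=LC_L/\sqrt K$ and $m\ge\min\{M,u/2\}$. Hence
$\Theta\ge\min\{1,qKM,qL\sqrt KC_L/2\}\ge\Psi/2$. \qed
\end{itemize}

\section{Proof of Proposition~\ref{prop:onesided}}

\emph{The filter.} For small real parameters $\varepsilon>0$ and $\phi$, let
\[
s(z)=\frac{1-z^2}2,\qquad g(z)=-z^4+z^5+2z^7+z^9-z^{10},\qquad f(z)=s(z)+\varepsilon g(z)+\phi z^{11}.
\]
Note that $g(z)=-z^4(1+z^6)+z^5(1+z^2)^2$. We bound all truncations $\sum_{k\le n}f_kz^k$ of $f$ on the unit circle. The coefficients are real, so it suffices to take $z=\jj e^{\jj\theta}$ with $|\theta|\le\pi/2$. There $s=e^{\jj\theta}\cos\theta$, so the truncations $1/2$ and $s$ have modulus at most one.

Let $P$ be one of the four nonzero proper truncations of $g$. Then $|P|\le5$ and $\operatorname{Re}P(\jj)=-1$. By continuity there is $\theta_0\in(0,\pi/2)$ such that $\operatorname{Re}(\bar sP)\le-1/2$ for $|\theta|\le\theta_0$ and all four $P$. On this interval $|s+\varepsilon P|^2\le1-\varepsilon+25\varepsilon^2$. Outside it, $|s+\varepsilon P|\le\cos\theta_0+5\varepsilon$. Both bounds are at most one for small $\varepsilon$.

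Next, the factored form gives $g=6\jj\theta+\mathcal O(\theta^2)$. Hence $\operatorname{Re}(\bar sg)$ and $|g|^2$ are $\mathcal O(\theta^2)$, uniformly on $|\theta|\le\pi/2$. Since $|s|^2=1-\sin^2\theta\le1-0.4\,\theta^2$, we obtain $|s+\varepsilon g|^2\le1-\theta^2/4$ for small $\varepsilon$. Fix an $\varepsilon>0$ that meets all these requirements.

Finally, $s+\varepsilon g=1+\mathcal O(|\theta|)$ and $z^{11}=-\jj+\mathcal O(|\theta|)$. There is thus a constant $c$, independent of $\phi$, with
\[
|f|^2\le1-\theta^2/4+c|\phi||\theta|+\phi^2\le1+(c^2+1)\phi^2=:\nu^2,\qquad\nu\ge1 .
\]

Define $h_k=3^{-k}f_k/\nu$. The response \eqref{eq:fr} is affine in each $\lambda_k$, so its modulus on $[0,3]^K$ is maximized at a vertex. At a vertex it is a truncation of $f/\nu$ evaluated at $e^{\jj\omega}$. Hence $|h|\le1$ on $[0,3]^K$. The two gradient conditions hold with some finite $C_L$ by compactness. The nominal filter $\sH$ is unitarily diagonalizable, and its eigenvalues are values of $h$ at $\lambda_1=\dots=\lambda_K\in\{0,1,3\}$. Therefore $\|\sH\|_2\le1$.

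\emph{One failure.} Consider the event that edge $\{1,2\}$ drops at hop $3$ and no other drop occurs. Its probability is $qp^{21}$. Let $\bU=\bS/3$, $\mathbf b=(1,-1,0)^\top$ and $\tilde\bU=\bU-\mathbf b\mathbf b^\top/3$. On complex signals $\bx(t)=\jj^{-t}\by$, which have period $4$, the delay is multiplication by $\jj$. On this event $\nu\tilde\sH$ therefore acts on $\by$ by the matrix
\begin{equation}\label{eq:mat}
s(\jj\bU)+\sum_{k\ge4}f_k\,\jj^k\,\bU^{k-3}\tilde\bU\bU^2 .
\end{equation}
The plane with orthonormal basis $(1,-2,1)^\top/\sqrt6$, $(1,0,-1)^\top/\sqrt2$ is invariant under $\bU$ and $\tilde\bU$. In this basis $\bU=\operatorname{diag}(1,1/3)$ and $\mathbf b/\sqrt3=\bU^{1/2}(1,1)^\top/\sqrt2$, so
\[
\tilde\bU=\bU^{1/2}\bm\Pi\bU^{1/2},\qquad\bm\Pi=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Conjugating by $\bU^{5/2}$ turns the restriction of \eqref{eq:mat} to this plane into
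\[
\operatorname{diag}(1,5/9)+\operatorname{diag}(d_1,d_2)\,\bm\Pi,\qquad d_1=(f-s)(\jj)=-\jj\phi,\quad d_2=(f-s)(\jj/3).
\]
Its eigenvalues $\mu$ solve
\begin{equation}\label{eq:char}
(\mu-1-d_1/2)(\mu-5/9-d_2/2)=d_1d_2/4 .
\end{equation}

At $\phi=0$ the roots are $1$ and $5/9+\eta$, where $\eta=\varepsilon g(\jj/3)/2$. The number $\eta$ is not real, since $\operatorname{Im}g(\jj/3)=3^{-5}(8/9)^2$. The root $1$ is therefore simple and extends to a smooth branch $\mu(\phi)$. Differentiating \eqref{eq:char} at $\phi=0$ gives $(\mu'(0)+\jj/2)(4/9-\eta)=-\jj\eta/2$, that is,
\[
\mu'(0)=-\frac{2\jj}{4-9\eta}.
\]
This number has nonzero real part because $\eta$ is not real. Since $\nu=1+\mathcal O(\phi^2)$, a small $\phi$ of the appropriate sign gives
\[
\gamma:=|\mu(\phi)|/\nu=1+\phi\operatorname{Re}\mu'(0)+\mathcal O(\phi^2)>1 .
\]

On the chosen event, the real operator $\tilde\sH$ thus has spectral radius at least $\gamma$. For each $L$ there is then a real unit-norm signal $\bX$ with $\|\tilde\sH^L\bX\|\ge\gamma^L$, while $\|\sH^L\bX\|\le1$. This event alone contributes at least $qp^{21}(\gamma^L-1)^2$ to $\E\|\tilde\bPhi-\bPhi\|^2$. \qed

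\begin{thebibliography}{99}

\bibitem{gama} F.~Gama, J.~Bruna, and A.~Ribeiro, ``Stability properties of graph neural networks,'' \emph{IEEE Trans. Signal Process.}, 2020. arXiv:1905.04497.

\bibitem{kenlay} H.~Kenlay, D.~Thanou, and X.~Dong, ``Interpretable stability bounds for spectral graph filters,'' in \emph{ICML}, 2021. arXiv:2102.09587.

\bibitem{velasco} M.~Velasco, K.~O'Hare, B.~Rychtenberg, and S.~Villar, ``Graph neural networks and non-commuting operators,'' 2024. arXiv:2411.04265.

\bibitem{isufi} E.~Isufi, A.~Loukas, A.~Simonetto, and G.~Leus, ``Filtering random graph processes over random time-varying graphs,'' \emph{IEEE Trans. Signal Process.}, 2017. arXiv:1705.00442.

\bibitem{sgnn} Z.~Gao, E.~Isufi, and A.~Ribeiro, ``Stochastic graph neural networks,'' \emph{IEEE Trans. Signal Process.}, 2021. arXiv:2006.02684.

\bibitem{gao} Z.~Gao, E.~Isufi, and A.~Ribeiro, ``Stability of graph convolutional neural networks to stochastic perturbations,'' \emph{Signal Processing}, 2021. arXiv:2106.10526.

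\bibitem{hadou21} S.~Hadou, C.~I. Kanatsoulis, and A.~Ribeiro, ``Space-time graph neural networks,'' in \emph{ICLR}, 2022. arXiv:2110.02880.

\bibitem{hadou23} S.~Hadou, C.~I. Kanatsoulis, and A.~Ribeiro, ``Space-time graph neural networks with stochastic graph perturbations,'' in \emph{ICASSP}, 2023. arXiv:2210.16270.

\bibitem{wang} X.~Wang, E.~Ollila, and S.~A. Vorobyov, ``Graph convolutional neural networks sensitivity under probabilistic error model,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2024. arXiv:2203.07831.

\bibitem{testa} L.~Testa, C.~Battiloro, S.~Sardellitti, and S.~Barbarossa, ``Stability of graph convolutional neural networks through the lens of small perturbation analysis,'' in \emph{ICASSP}, 2024. arXiv:2312.12934.

\bibitem{zhang25} N.~Zhang, H.~Kenlay, L.~Zhang, M.~Cucuringu, and X.~Dong, ``On the stability of graph convolutional neural networks: A probabilistic perspective,'' in \emph{NeurIPS}, 2025. arXiv:2506.01213.

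\bibitem{zhang26} Y.~Zhang, Z.~Ma, Q.~Zhang, and Z.~Wang, ``Misclassification rate and privacy-utility trade-offs in graph convolutional networks via subsampling stability,'' in \emph{ICASSP}, 2026. arXiv:2605.01987.

\bibitem{tolstaya} E.~Tolstaya, F.~Gama, J.~Paulos, G.~Pappas, V.~Kumar, and A.~Ribeiro, ``Learning decentralized controllers for robot swarms with graph neural networks,'' in \emph{Conference on Robot Learning}, 2020.

\end{thebibliography}

\end{document}
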